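\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wh}{\widehat}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Proof of Consistency for Efficient Sparse\\ Canonical Correlation Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ECCAR, the sparse canonical correlation estimator of Wu, Rousseau, Tuzhilina and Donnat, solves a Lasso problem and then takes a singular value decomposition. We give a short, self-contained proof of its consistency in high dimensions. We minimize the Lasso objective under a cap on the size of the support, so that sparse eigenvalue bounds apply directly, and then show that the cap is not reached. This gives the error bound, sparsity and uniqueness in one argument, with no cone condition, block decomposition or analysis of the solution path. The bound for the canonical directions follows from a linear identity, with no $\sin\Theta$ theorem. The only results quoted are a chi-square tail bound, the standard net of the sphere and Mirsky's inequality. The assumptions and rates are those of the original theorems, and the failure probability is smaller.
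\end{abstract}

\noindent\textbf{MSC2020 subject classifications:} Primary 62H20, 62J07.\\
\textbf{Keywords:} Canonical correlation analysis, Lasso, Sparse eigenvalues, Cardinality constraint.

\section{Introduction}\label{sec:intro}

When two sets of variables are measured on the same subjects, canonical correlation analysis (CCA) \cite{hotelling} describes their dependence through a few pairs of linear combinations. With marginal covariances $\Sigma_X,\Sigma_Y$ and cross-covariance $\Sigma_{XY}$, the first $r$ pairs of canonical directions are the columns of matrices $U^\star,V^\star$ that solve
\[
\max_{U\in\R^{p\times r},\,V\in\R^{q\times r}}\operatorname{Tr}(U^\top\Sigma_{XY}V)
\qquad\text{subject to}\qquad U^\top\Sigma_XU=V^\top\Sigma_YV=I_r .
\]
The sample version of this program breaks down when $p$ or $q$ exceeds the sample size $n$. A common remedy is to assume that $U^\star$ and $V^\star$ have few nonzero rows.

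\paragraph{The theory of sparse CCA in high dimensions.}
Gao, Ma, Ren and Zhou \cite{gmrz} found the minimax rates under this assumption, and Gao, Ma and Zhou \cite{gmz} analyzed a convex relaxation with spectral constraints. Wu, Rousseau, Tuzhilina and Donnat \cite{wu} then showed that an unconstrained Lasso already gives a consistent estimator, which they call ECCAR. Their main theorem \cite[Theorem~3.1]{wu} bounds the error and the support size of the Lasso solution. Its companion \cite[Theorem~3.2]{wu} transfers the error bound to the canonical correlations and directions.

The difficulty in the main theorem is a circularity. The loss is known to be well conditioned on sparse matrices, but the usual proof that the solution is sparse needs an error bound first. Following \cite{gmz}, Wu et al.\ resolve this by placing the error in a cone, cutting it into sorted sparse blocks, and deducing a restricted eigenvalue inequality. Sparsity is proved afterwards by a second argument.\footnote{Appendix~\ref{app:related} discusses earlier proofs and gives the sources of the ideas used here.} We remove the circularity by imposing sparsity at the start, and then checking that the imposed constraint has no effect.

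\paragraph{Contributions.}
We reprove both theorems in full, without quoting any lemma from \cite{wu,gmz,gmrz}.

(1) We analyze the Lasso through its minimizer under a support cap (Lemma~\ref{lem:cap}). One inequality bounds the error of this minimizer, and a second shows that it stays strictly below the cap. It is therefore the unrestricted solution.

(2) We bound the error of the canonical directions by writing $U^\star$ as a linear image of the Lasso target. This replaces Wedin's theorem and the perturbation bounds for matrix square roots.

(3) We obtain slightly stronger statements at no extra cost. The solution is unique, all bounds hold simultaneously for all admissible penalties, and the failure probability is $(p+q)^{-b}$ for any prescribed $b>0$.

\paragraph{Notations.}
For a vector, $\|\cdot\|$ is the Euclidean norm and $\supp(\cdot)$ is the set of nonzero coordinates. For vectors and matrices alike, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms and $\|\cdot\|_0$ counts nonzero entries. We write $\|A\|_F$, $\|A\|_{\op}$ and $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ for the Frobenius norm, operator norm and singular values of $A$, and $A_{JJ}$ for the principal submatrix indexed by $J$. The trace inner product is $\langle\cdot,\cdot\rangle$, and $\mathcal O_r$ is the orthogonal group. Throughout,
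\[
s=s_us_v,\qquad d=p+q .
\]

\paragraph{Parameter Space.}
As in \cite{wu}, we work in the canonical pair model \cite{chen,gmz}. The data are $X\in\R^{n\times p}$ and $Y\in\R^{n\times q}$, and the rows of $[X\ Y]$ are independent $\mathcal N_{p+q}(0,\Sigma)$ vectors. The class $\mathcal F(s_u,s_v,p,q,r;M)$ consists of the covariance matrices $\Sigma$ whose blocks satisfy
\begin{equation}\label{eq:model}
\Sigma_{XY}=\Sigma_XB^\star\Sigma_Y,\qquad B^\star=U^\star\Lambda^\star V^{\star\top},\qquad
U^{\star\top}\Sigma_XU^\star=V^{\star\top}\Sigma_YV^\star=I_r,
\end{equation}
where $\Lambda^\star$ is the diagonal matrix of canonical correlations $1\ge\lambda_1^\star\ge\dots\ge\lambda_r^\star>0$, and
\begin{enumerate}
\item $U^\star$ and $V^\star$ have at most $s_u$ and $s_v$ nonzero rows, respectively;
\item all eigenvalues of $\Sigma_X$ and $\Sigma_Y$ lie in $[1/M,M]$.
\end{enumerate}
In particular $M\ge1$ and $\|B^\star\|_0\le s$. Since $U^\star$ and $V^\star$ have rank $r$, we also have $r\le\min(s_u,s_v)\le\sqrt s$.

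\section{ECCAR as a regression problem}\label{sec:method}

Let $\wh\Sigma=n^{-1}[X\ Y]^\top[X\ Y]$, with blocks $\wh\Sigma_X$, $\wh\Sigma_Y$ and $\wh\Sigma_{XY}$. Given a penalty $\rho>0$, ECCAR \cite[Algorithm~1]{wu} first computes
\begin{equation}\label{eq:lasso}
\wh B\in\argmin_{B\in\R^{p\times q}}\ \frac12\Big\|\frac1nXBY^\top-I_n\Big\|_F^2+\rho\|B\|_1 .
\end{equation}
The estimate $\wh\Lambda$ is the diagonal matrix of the $r$ largest singular values of $\wh\Sigma_X^{1/2}\wh B\wh\Sigma_Y^{1/2}$, in decreasing order. The directions are obtained from a rank-$r$ truncated singular value decomposition (SVD) $\wh B_r=\wh U_B\wh\Lambda_B\wh V_B^\top$ of $\wh B$:
\[
\wh U=\wh U_B\big(\wh U_B^\top\wh\Sigma_X\wh U_B\big)^{-1/2},\qquad
\wh V=\wh V_B\big(\wh V_B^\top\wh\Sigma_Y\wh V_B\big)^{-1/2}.
\]
Expanding the square shows that, up to an additive constant, the objective in \eqref{eq:lasso} is
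\begin{equation}\label{eq:quadratic}
\frac12\big\langle B-B^\star,\ \wh\Sigma_X(B-B^\star)\wh\Sigma_Y\big\rangle-\langle E,B\rangle+\rho\|B\|_1,
\qquad E=\wh\Sigma_{XY}-\wh\Sigma_XB^\star\wh\Sigma_Y .
\end{equation}
This is a Lasso in $\vect(B)$, with Gram matrix $\wh\Sigma_Y\otimes\wh\Sigma_X$ and noise term $\vect(E)$.

\section{Theoretical Guarantees}\label{sec:theory}

Fix any $b>0$ and set
\[
a=72M\sqrt{b+1},\qquad c=10^5(b+1)M^4 .
\]
The constants are explicit for ease of checking and have not been optimized. The proofs are in Appendices~\ref{app:lemmas} and~\ref{app:proofs}.

\subsection{Consistency and sparsity of the regression step}

\begin{theorem}\label{thm:B}
Let $\Sigma\in\mathcal F(s_u,s_v,p,q,r;M)$ and $n\ge c\,s_us_v\log(p+q)$. With probability at least $1-(p+q)^{-b}$, the following holds for every $\rho\ge a\sqrt{\log(p+q)/n}$. The minimizer $\wh B$ in \eqref{eq:lasso} is unique and, with $\Delta=\wh B-B^\star$,
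\[
\|\Delta\|_F\le 6M^2\rho\sqrt{s_us_v},\qquad
\big\|\wh\Sigma_X^{1/2}\Delta\wh\Sigma_Y^{1/2}\big\|_F\le 3M\rho\sqrt{s_us_v},\qquad
\|\wh B\|_0\le144M^4s_us_v .
\]
\end{theorem}

For $\rho$ of order $\sqrt{\log(p+q)/n}$, this gives $\|\Delta\|_F\lesssim\sqrt{s_us_v\log(p+q)/n}$ and $\|\wh B\|_0\lesssim s_us_v$. Theorem~\ref{thm:B} therefore contains \cite[Theorem~3.1]{wu}, whose failure probability is $(p+q)^{-b}$ plus two further terms.

\subsection{Consistency of the canonical correlations and directions}

\begin{theorem}\label{thm:UV}
Under the assumptions of Theorem~\ref{thm:B}, on the same event and for the same values of $\rho$,
\[
\|\wh\Lambda-\Lambda^\star\|_F\le4M\rho\sqrt{s_us_v}.
\]
If moreover $6M^3\rho\sqrt{s_us_v}<\lambda_r^\star$, then $\wh U$ and $\wh V$ are well defined and
\[
\max\Big\{\min_{W\in\mathcal O_r}\|\wh U-U^\star W\|_F,\ \min_{W\in\mathcal O_r}\|\wh V-V^\star W\|_F\Big\}
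\le\frac{37M^{7/2}\rho\sqrt{s_us_v}}{\lambda_r^\star}.
\]
\end{theorem}

To recover \cite[Theorem~3.2]{wu}, take $a_1=a$ and any constant $a_2>a_1$, and let $\rho/\sqrt{\log(p+q)/n}$ lie in $[a_1,a_2]$. That theorem assumes $n\ge c's_us_v\log(p+q)/\lambda_r^{\star2}$ for a sufficiently large constant $c'$. Any $c'>\max(c,36M^6a_2^2)$ implies all our hypotheses. The two bounds are then of order $\sqrt{s_us_v\log(p+q)/n}$ and $\sqrt{s_us_v\log(p+q)/n}\,/\lambda_r^\star$, as required. The failure probability in \cite[Theorem~3.2]{wu} includes a term $e^{-br}$, which does not vanish at fixed rank. That term is absent here.

\section{Conclusion}

The consistency of ECCAR rests on two properties of the sample: the noise matrix $E$ has small entries, and small principal submatrices of $\wh\Sigma_X$ and $\wh\Sigma_Y$ are well conditioned. A support cap lets us use the second property as it stands, without extending it to any dense matrix. The argument applies to every Lasso problem with two-sided sparse eigenvalue bounds. We have not revisited the support recovery results of \cite{wu}, which require an additional incoherence assumption.

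\appendix

\section{Related Works}\label{app:related}

Earlier proofs that a Lasso solution is both accurate and sparse mostly follow one of two routes, according to which conclusion comes first.

\emph{Error first.} Here one shows that the error lies in a cone and that the loss has curvature on that cone, usually by decomposing the error into sorted blocks \cite{candestao,brt}. This is the route of \cite{gmz,wu}. One may instead quote a general transfer principle from sparse vectors to cones \cite{rudelsonzhou}, which moves that step into the cited result. The support size is then bounded from the Karush--Kuhn--Tucker (KKT) conditions and an upper sparse eigenvalue \cite{belloni,ftz,wu}.

\emph{Sparsity first.} Zhang and Huang \cite{zhanghuang} bound the support size in the Gaussian linear model under two-sided sparse eigenvalue bounds, and deduce error bounds from it. They keep the support within the range of their hypothesis by following the solution path as the penalty decreases. Theirs is the closest earlier result to Lemma~\ref{lem:cap}. In substance, the conclusion of that lemma and the counting inequality in its second step are known from their work and from \cite{belloni,ftz}. Our contribution is the proof through a single capped minimizer, which needs neither a cone nor a path.

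That proof also has antecedents. Solving a restricted problem and verifying the full KKT conditions is the primal--dual witness method \cite{wainwright09}. There the restriction is to the true support, and the verification needs incoherence. Beck and Eldar \cite[Theorem~2.1]{beck} observe, for smooth objectives, that a minimizer strictly below a cardinality cap is stationary. The capped Lasso itself is studied by R.~Y.~Zhang \cite{ryzhang}, who finds restricted isometry thresholds for recovery by its global minimizers and relates it to algorithms that raise a cap until it is inactive. Our uniqueness step is the usual one; see \cite{tibshirani}.

The probabilistic part is standard, and we include it so that the proof is complete. It uses the four-term expansion of $E$ from \cite{gmz} and a net argument of the kind given in \cite{baraniuk}. In the proof of Theorem~\ref{thm:UV}, the use of polar factors is classical \cite{fanhoffman}, and the bound for $\wh\Lambda$ is a shortened form of the argument in \cite{wu}. Table~\ref{tab:comp} summarizes the differences.

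\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.17\textwidth}p{0.37\textwidth}p{0.35\textwidth}}
\toprule
 & \textbf{Wu et al.\ \cite{wu}} & \textbf{This paper}\\
\midrule
Error of $\wh B$ & Cone condition, sorted blocks, restricted eigenvalue bound & Inequality \eqref{eq:error} for the capped minimizer\\[3pt]
Sparsity of $\wh B$ & Separate argument by contradiction & Inequality \eqref{eq:count}, which also removes the cap\\[3pt]
Directions & Wedin's theorem, two intermediate normalizations, square-root perturbation & One linear identity and Mirsky's inequality\\[3pt]
Concentration & Three lemmas quoted from \cite{gmz} and a covariance estimation theorem & Proved from the chi-square tail bound and a net\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.}
\label{tab:comp}
\end{table}

\section{Technical lemmas}\label{app:lemmas}

\subsection{Standard facts}

We quote three textbook results.
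\begin{enumerate}
\item[(F1)] For $0<t<1$, $\ \mathbb P(|\chi^2_n/n-1|>t)\le2e^{-nt^2/8}$ \cite[Example~2.11]{wainwright19}.
\item[(F2)] There is a set $\mathcal N$ of at most $9^k$ unit vectors in $\R^k$ such that $\|A\|_{\op}\le2\max_{y\in\mathcal N}|y^\top Ay|$ for every symmetric $k\times k$ matrix $A$ \cite[Lemmas~5.2 and~5.4]{vershynin}.
\item[(F3)] For matrices of equal size, $\sum_k(\sigma_k(A)-\sigma_k(A'))^2\le\|A-A'\|_F^2$ \cite{mirsky}. In particular, a rank-$r$ truncated SVD of $A$ is a closest matrix to $A$ of rank at most $r$ in Frobenius norm.
\end{enumerate}

\subsection{The Lasso under a support cap}

\begin{lemma}\label{lem:cap}
Let $H$ be positive semi-definite. Suppose that, for some $K\ge1$ and some integer $m>(1+9K^2)s$, every principal submatrix of $H$ of order at most $m$ has its eigenvalues in $[1/K,K]$. Let $\|\beta^\star\|_0\le s$, $\rho>0$ and $\|w\|_\infty\le\rho/2$. Then
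\[
F(\beta)=\tfrac12(\beta-\beta^\star)^\top H(\beta-\beta^\star)-w^\top\beta+\rho\|\beta\|_1
\]
has a unique minimizer $\wh\beta$ and, with $\delta=\wh\beta-\beta^\star$,
\[
\|\delta\|\le\tfrac32K\rho\sqrt s,\qquad \delta^\top H\delta\le\tfrac94K\rho^2s,\qquad \|\wh\beta\|_0\le9K^2s .
\]
\end{lemma}

\begin{proof}
Let $S=\supp(\beta^\star)$, and \emph{define} $\wh\beta$ to be a minimizer of $F$ subject to the cap
\[
|S\cup\supp(\beta)|\le m .
\]
It exists because the feasible set is nonempty and closed, and $F(\beta)\ge\rho\|\beta\|_1/2$. Put $\delta=\wh\beta-\beta^\star$, $g=H\delta$ and $z=(w-g)/\rho$. Whenever the $j$th coordinate of $\wh\beta$ can be varied without violating the cap, optimality in that coordinate gives
\begin{equation}\label{eq:kkt}
|z_j|\le1\qquad\text{and}\qquad z_j\wh\beta_j=|\wh\beta_j| .
\end{equation}
In particular, \eqref{eq:kkt} holds on $T_0=S\cup\supp(\wh\beta)$.

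\smallskip\noindent\textbf{Step 1. The error is small.}
Since $g=w-\rho z$, we have $|g_j|\le3\rho/2$ on $S$. On $\supp(\wh\beta)$ we have $|g_j|\ge\rho/2$, and the sign of $g_j$ is opposite to that of $\wh\beta_j$. Outside $S$ we have $\delta_j=\wh\beta_j$, and hence $\delta_jg_j\le0$. As $\delta$ is supported on $T_0$ and $|T_0|\le m$,
\begin{equation}\label{eq:error}
\frac{\|\delta\|^2}{K}\le\delta^\top H\delta\le\sum_{j\in S}\delta_jg_j\le\frac32\rho\sqrt s\,\|\delta\| .
\end{equation}
This gives the first two bounds.

\smallskip\noindent\textbf{Step 2. The cap is not reached.}
The set $A=\{j:|g_j|\ge\rho/2\}$ contains $\supp(\wh\beta)$. Choose $T$ with $T_0\subseteq T\subseteq S\cup A$ and $|T|=\min(m,|S\cup A|)$. Then $g_T=H_{TT}\delta_T$ and $H_{TT}^2\preceq KH_{TT}$, so
\begin{equation}\label{eq:count}
\frac{\rho^2}{4}\,|T\cap A|\le\|g_T\|^2\le K\,\delta^\top H\delta\le\frac94K^2\rho^2s .
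\end{equation}
Thus $|T|\le s+9K^2s<m$. By the choice of $|T|$, this forces $T=S\cup A$, and so $\|\wh\beta\|_0\le|A|\le9K^2s$.

\smallskip\noindent\textbf{Step 3. The cap can be removed.}
Since $|T_0|<m$, any one coordinate can be varied, so \eqref{eq:kkt} holds for all $j$. For arbitrary $\beta$ and $h=\beta-\wh\beta$, expanding $F$ now gives
\[
F(\beta)-F(\wh\beta)=\tfrac12h^\top Hh+\rho\sum_j\big(|\beta_j|-z_j\beta_j\big)\ge0 .
\]
Outside $A$ we have $|z_j|<1$. Equality therefore requires $\supp(h)\subseteq A$ and $h^\top Hh=0$. As $|A|<m$, this means $h=0$.
\end{proof}

\subsection{Concentration of the sample covariance}

Set
\[
\varepsilon=9M\sqrt{(b+1)\log(d)/n},\qquad m=\lceil146M^4s\rceil .
\]
The assumptions of Theorem~\ref{thm:B} give
\begin{equation}\label{eq:eps}
\rho\ge8\varepsilon\qquad\text{and}\qquad r\varepsilon\le\sqrt s\,\varepsilon<1 .
\end{equation}

\begin{lemma}\label{lem:event}
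Let $\Sigma\in\mathcal F(s_u,s_v,p,q,r;M)$ and $n\ge cs\log d$. With probability at least $1-d^{-b}$:
\begin{enumerate}
\item[(i)] all principal submatrices of $\wh\Sigma_X$ and $\wh\Sigma_Y$ of order at most $m$ have their eigenvalues in $[1/(2M),2M]$;
\item[(ii)] $\|E\|_\infty\le4\varepsilon$;
\item[(iii)] $\|U^{\star\top}\wh\Sigma_XU^\star-I_r\|_F\le r\varepsilon$ and $\|V^{\star\top}\wh\Sigma_YV^\star-I_r\|_F\le r\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D=\wh\Sigma-\Sigma$, with blocks $D_X,D_Y,D_{XY}$. We regard a vector indexed by some of the $d$ variables as an element of $\R^d$ by padding it with zeros. For fixed $x\in\R^d$, the variable $x^\top\wh\Sigma x$ has the law of $(x^\top\Sigma x)\chi_n^2/n$. By (F1), for $0<t<1$,
\begin{equation}\label{eq:chi}
|x^\top Dx|\le t\,x^\top\Sigma x\qquad\text{except with probability at most }2e^{-nt^2/8}.
\end{equation}
We apply this to two finite families of vectors.

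\smallskip\noindent\textbf{Step 1. Part (i).}
Let $J$ consist of $\min(m,p)$ of the $X$-variables or of $\min(m,q)$ of the $Y$-variables. There are at most $p^m+q^m\le d^m$ such sets. For each $J$, apply \eqref{eq:chi} with $t=1/4$ to the vectors $\Sigma_{JJ}^{-1/2}y$, where $y$ runs over the net in (F2). This yields $\frac12\Sigma_{JJ}\preceq\wh\Sigma_{JJ}\preceq\frac32\Sigma_{JJ}$, which implies (i). The failure probability is at most $2(9d)^me^{-n/128}\le d^{-b}/2$, because $d\ge2$, $9d\le d^5$ and $n/128\ge(5m+b+2)\log d$.

\smallskip\noindent\textbf{Step 2. Parts (ii) and (iii).}
Let $\mathcal T$ consist of the columns of $I_p$, $U^\star$, $B^\star\Sigma_Y$ (on the $X$-variables) and of $I_q$, $V^\star$, $B^{\star\top}\Sigma_X$ (on the $Y$-variables). Then $|\mathcal T|\le3d$. Every $x\in\mathcal T$ satisfies $x^\top\Sigma x\le M$, by \eqref{eq:model} and $\|\Sigma_X^{1/2}B^\star\Sigma_Y^{1/2}\|_{\op}=\lambda_1^\star\le1$. Apply \eqref{eq:chi} with $t=\varepsilon/M$ to all vectors $x\pm x'$ with $x,x'\in\mathcal T$. The failure probability is at most $36d^2\cdot d^{-10(b+1)}\le d^{-b}/2$. By polarization,
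\[
|x^\top Dx'|\le\frac t2\big(x^\top\Sigma x+x'^\top\Sigma x'\big)\le\varepsilon\qquad\text{for all }x,x'\in\mathcal T .
\]
In particular, the entries of $U^{\star\top}D_XU^\star$ and $V^{\star\top}D_YV^\star$ are at most $\varepsilon$ in absolute value, which gives (iii). Next, \eqref{eq:model} gives
\[
E=D_{XY}-D_XB^\star\Sigma_Y-\Sigma_XB^\star D_Y-(D_XU^\star)\Lambda^\star(D_YV^\star)^\top .
\]
Each entry of the first three terms, of $D_XU^\star$ and of $D_YV^\star$ has the form $x^\top Dx'$ with $x,x'\in\mathcal T$. Hence $\|E\|_\infty\le3\varepsilon+r\varepsilon^2\le4\varepsilon$.
\end{proof}

\section{Proofs of the consistency theorems}\label{app:proofs}

Both proofs are deterministic on the event of Lemma~\ref{lem:event}, which does not depend on $\rho$.

\subsection{Proof of Theorem~\ref{thm:B}}

Let $H=\wh\Sigma_Y\otimes\wh\Sigma_X$ and $K=4M^2$. Any set of at most $m$ positions in a $p\times q$ matrix lies in a rectangle $J\times J'$ with $|J|,|J'|\le m$. The corresponding principal submatrix of $H$ is then a principal submatrix of $(\wh\Sigma_Y)_{J'J'}\otimes(\wh\Sigma_X)_{JJ}$. By Lemma~\ref{lem:event}(i), its eigenvalues lie in $[1/K,K]$. Also $m>(1+9K^2)s$, and $\|E\|_\infty\le\rho/2$ by Lemma~\ref{lem:event}(ii) and \eqref{eq:eps}.

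Apply Lemma~\ref{lem:cap} to \eqref{eq:quadratic}, with $\beta^\star=\vect(B^\star)$ and $w=\vect(E)$. Since $\|\delta\|=\|\Delta\|_F$ and $\delta^\top H\delta=\|\wh\Sigma_X^{1/2}\Delta\wh\Sigma_Y^{1/2}\|_F^2$, its conclusions are those of the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:UV}}

For a matrix $G$ with $r$ columns and at least $r$ rows, let $G^\circ$ be a polar factor of $G$, obtained by replacing all $r$ singular values in a thin SVD by $1$. It has orthonormal columns, and
\begin{equation}\label{eq:polar}
\|G-G^\circ\|_F^2=\sum_{k=1}^r(\sigma_k(G)-1)^2\le\sum_{k=1}^r(\sigma_k(G)^2-1)^2=\|G^\top G-I_r\|_F^2 .
\end{equation}
Put $P=\wh\Sigma_X^{1/2}U^\star$ and $Q=\wh\Sigma_Y^{1/2}V^\star$. By Lemma~\ref{lem:event}(iii), both $\|P-P^\circ\|_F$ and $\|Q-Q^\circ\|_F$ are at most $r\varepsilon$. By \eqref{eq:eps}, $r\varepsilon\le\min(1,\rho\sqrt s/8)$. In particular $\|Q\|_{\op}\le2$.

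\paragraph{Step 1. The canonical correlations.}
The nonzero singular values of $P^\circ\Lambda^\star Q^{\circ\top}$ are $\lambda_1^\star,\dots,\lambda_r^\star$, and
\[
\wh\Sigma_X^{1/2}\wh B\wh\Sigma_Y^{1/2}-P^\circ\Lambda^\star Q^{\circ\top}
=\wh\Sigma_X^{1/2}\Delta\wh\Sigma_Y^{1/2}+(P-P^\circ)\Lambda^\star Q^\top+P^\circ\Lambda^\star(Q-Q^\circ)^\top .
\]
By (F3) and Theorem~\ref{thm:B}, $\|\wh\Lambda-\Lambda^\star\|_F\le3M\rho\sqrt s+3r\varepsilon\le4M\rho\sqrt s$.

\paragraph{Step 2. The normalization is well defined.}
Assume from now on that $6M^3\rho\sqrt s<\lambda_r^\star$. Since $\lambda_r^\star=\sigma_r(\Sigma_X^{1/2}B^\star\Sigma_Y^{1/2})\le M\sigma_r(B^\star)$, we have $\sigma_r(B^\star)>\|\Delta\|_F$. So $\wh B$ has rank at least $r$, and the columns of $\wh U_B$ lie in the column space of $\wh B$. The columns of $\wh U_B$ and $U^\star$ are therefore all supported on one set of at most $\|\wh B\|_0+s_u\le m$ coordinates. For $x$ supported on this set, Lemma~\ref{lem:event}(i) gives
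\begin{equation}\label{eq:equiv}
(2M)^{-1/2}\|x\|\le\|\wh\Sigma_X^{1/2}x\|\le(2M)^{1/2}\|x\| .
\end{equation}
Hence $\wh U$ is well defined, $\wh\Sigma_X^{1/2}\wh U$ has orthonormal columns, and $\|\wh U\|_{\op}\le\sqrt{2M}$.

\paragraph{Step 3. The canonical directions.}
By \eqref{eq:model},
\[
U^\star=B^\star L,\qquad\text{where } L=\Sigma_YV^\star(\Lambda^\star)^{-1}\text{ and }\|L\|_{\op}\le\sqrt M/\lambda_r^\star .
\]
The columns of $\wh B_r$ lie in the column space of $\wh U$, so $\wh B_rL=\wh UG$ for some $G\in\R^{r\times r}$. Since $B^\star$ has rank $r$, (F3) gives $\|\wh B_r-\wh B\|_F\le\|\Delta\|_F$. Thus
\[
\eta:=\|\wh UG-U^\star\|_F=\|(\wh B_r-B^\star)L\|_F\le\frac{2\sqrt M\,\|\Delta\|_F}{\lambda_r^\star}\le\frac{12M^{5/2}\rho\sqrt s}{\lambda_r^\star}.
\]
It remains to replace $G$ by the orthogonal matrix $G^\circ$. The matrices $G$ and $\wh\Sigma_X^{1/2}\wh UG$ have the same singular values, and those of $P^\circ$ all equal $1$. By the first equality in \eqref{eq:polar}, then (F3), then \eqref{eq:equiv},
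\[
\|G-G^\circ\|_F\le\|\wh\Sigma_X^{1/2}\wh UG-P^\circ\|_F
\le\|\wh\Sigma_X^{1/2}(\wh UG-U^\star)\|_F+\|P-P^\circ\|_F\le\sqrt{2M}\,\eta+r\varepsilon .
\]
With $W=G^{\circ\top}\in\mathcal O_r$, we conclude that
\begin{align*}
\|\wh U-U^\star W\|_F=\|\wh UG^\circ-U^\star\|_F
&\le\eta+\sqrt{2M}\,\|G-G^\circ\|_F\\
&\le3M\eta+\sqrt{2M}\,r\varepsilon\le\frac{37M^{7/2}\rho\sqrt s}{\lambda_r^\star}.
\end{align*}
Exchanging $X$ and $Y$ in Steps 2 and 3 gives the bound for $\wh V$. \qed

\end{document}
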